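# The Precision Needed for Backward Stable Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many floating point numbers per edge it takes to write down a backward stable maximum flow. Such a flow is conserved exactly, and it is exactly maximum after each capacity has been changed by a relative amount of at most $\varepsilon\le 1/2$. Let the network have $m$ edges, let the mantissa have $p\ge 12\log(m/\varepsilon)$ bits, and let the capacities be floating point numbers spanning a factor of at most $2^{Lp}$. The unperturbed maximum flow may need $\Omega(\min(L,m))$ numbers per edge. We show that for $L\ge\log^2 m$ the worst case for backward stable flows is $\Theta(\log m\cdot\log\min(L,m))$. With unbounded exponents this is $\Theta(\log^2 m)$. The upper bound comes from a scheme for rounding a given optimal flow, and it also covers minimum cost flows. For shortest path distances in graphs with $n$ vertices and unbounded exponents the corresponding answer is $\Theta(\log n)$.

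## 1 Introduction

A floating point algorithm is called componentwise backward stable if its output is the exact answer to an input in which every number has a small relative error [Hig02]. This is the natural standard when the input has itself been rounded. We determine how much precision the standard requires for network flows.

Let $G=(V,E)$ be a directed graph with $m$ edges, a source $s$, a sink $t$, and capacities $c\ge 0$. A *flow* is a function $f$ on the edges such that

(1) $0\le f(e)\le c(e)$ for every edge $e$, and

(2) inflow equals outflow at every vertex other than $s$ and $t$.

A *circulation* is a real function on the edges that is conserved at every vertex. We call a flow *$\varepsilon$-stable* if it is a maximum flow for some capacities $c'$ with $(1-\varepsilon)c\le c'\le c$.

A *float* is a number $a2^x$ with integers $a$ and $x$ and $|a|<2^p$. The *length* of a real number is the least number of floats that sum to it. Such sums are the usual way of extending floating point precision [She97]. A vector has *range* at most $L$ if the ratio of any two of its positive entries is at most $2^{Lp}$; we take $L\ge2$ to be an integer. Logarithms are binary.

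Here is an example. Join $s$ to a vertex $v$ by $k$ parallel edges with capacities $c_j=2^{-4pj}$, where $1\le j\le k\le 2^p$. Join $v$ to $t$ by a path of $k$ edges of capacity one. There are three ways to treat this network.

1. We can compute exactly. Every path edge then carries $c_1+\dots+c_k$, a number of length $k$ (see Lemma 3). Exact flows can therefore have average length $\Omega(\min(L,m))$.

2. We can round all capacities to a common unit, as in the scheme of Althaus and Mehlhorn [AM97]. One float per edge suffices, conservation is exact, and the flow value is accurate. However, all parallel edges but the first stay empty, so the flow is not stable.

3. We can let the $j$-th parallel edge carry $c_j-c_{j+1}$, and the last one $c_k$. The path then carries $c_1$. This flow is stable, and no value has length more than two.

Althaus and Mehlhorn asked which properties a flow computed with floating point tolerances can have, and in which sense it can be conserved. The third solution suggests that a constant number of floats per edge might give both exact conservation and stability. This is false, but a polylogarithmic number is enough. For $0<\varepsilon\le1/2$, $p\ge12\log(m/\varepsilon)$, and float capacities of range at most $L$ we prove the following.

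- Every network has an $\varepsilon$-stable flow in which all values have length $O(\log m\cdot\log\min(L,m))$. The same holds for maximum flows of minimum cost (Theorem 2).
- For $L\ge\log^2m$ this is optimal, even for the average length and even if every capacity may change by a factor of two. For $L\le\log m$ the trivial bound $O(L)$ is optimal (Theorem 3).
- Stable shortest path distances have length $O(\log n)$, which is optimal for unbounded exponents (Theorem 4).

Thus, with unbounded exponents, no algorithm that returns $o(\log^2m)$ floats per edge is backward stable, however its tolerances are chosen. On the other hand, allowing the perturbation reduces the dependence on the range from $L$ to $\log L$.

The results have the following limits. They concern flows given explicitly, edge by edge, with exact conservation. The rounding scheme starts from an optimal flow and does not speed up its computation. The constants are large. For $\log m<L<\log^2m$ our bounds differ by a factor of $O(\log\log m)$.

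Earlier flow algorithms secure exact conservation by working with multiples of a common unit [AM97, BKM16, SMKP26]. We know of no earlier bounds on the length of stable flows. The closest combinatorial results concern cycle bases in which every edge lies on few cycles. Freedman and Hastings [FH21] obtained $O(\log^2n)$ cycles per edge. Knauer [Kna26] improved this to $O(\log n)$, and Long, Pettie and Saranurak [LPS26] made his proof algorithmic. In our problem an edge can pass its rounding error only to edges with larger flow, so the cycles must respect an order. Under this restriction the right bound turns out to be $\Theta(\log^2m)$ (Corollary 1).

Several of our tools are known. Cutting a tree into pieces with few non-tree edges, and halving the number of these edges in rounds, follows Parter and Yogev [PY19]. Bounding greedily kept edges through girth comes from spanners [ADD+93] and online Steiner forests [AAB04]. We add a count based on 3-cores, which replaces one factor $\log m$ by $\log L$. The lower bound refines a grid dyadically, as in [IW91], and gains a second logarithm by spreading out the new edges at each step.

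## 2 Connecting Chords by Earlier Edges

Graphs in this section are undirected. Let $T$ be a tree. Further edges on its vertices are called *chords*. There are $k$ chords, divided into non-empty *batches* $B_1,\dots,B_b$.

**Lemma 1** *There are sets $F_j\subseteq T\cup B_1\cup\dots\cup B_{j-1}$ such that the two ends of each chord in $B_j$ are connected in $F_j$, and every edge lies in $O(\log 2k\cdot\log 2b)$ of the sets. They can be found in time $O(bk+(k+|T|)\log2k\cdot\log2b)$.*

**Proof:** Let $r=\lceil\log 2b\rceil$. We start with empty sets $F_j$ and proceed in rounds. A round *keeps* at most half of the current chords and adds each edge to $O(r)$ sets. It ensures that the ends of every current chord of batch $j$ are connected by $F_j$ together with the kept chords of that batch.

The next round works on the kept chords only. When fewer than 32 chords remain, we add the tree path of each to the set of its batch. Backward induction over the rounds shows that $F_j$ connects the ends of every chord in $B_j$. There are $O(\log 2k)$ rounds, so it suffices to describe one. Let $k\ge32$ now be the number of current chords.

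*The round.* Walk around $T$, traversing each edge twice. List the $2k$ chord ends in the order in which the walk first meets their vertices. Cut the list into $N=\lceil k/32\rceil$ *cells* of at most 64 consecutive ends. The *piece* of a cell is the part of the walk from its first end to its last. A piece is connected, and a tree edge lies in at most two pieces. We view chords as edges between cells. Initially all cells are *live*.

Process the batches in order. For batch $j$, let $H$ be the graph formed on the live cells by the chords kept from earlier batches.

1. Keep every chord of the batch that has an end in a cell that is not live. Call the other chords of the batch *free*, and call the cells containing their ends *terminals*.

2. Link two terminals if their distance in $H$ is at most $2r$. The components of this relation are the *clusters*. Choose a spanning tree of links in each cluster, and for each chosen link a path in $H$ with at most $2r$ edges.

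3. The batch *uses* the terminals and all cells on these paths. Add the pieces of the used cells and the chords on the paths to $F_j$.

4. Regard the free chords as edges between clusters, and keep a spanning forest of them.

5. A cell that has now been used by $1024r$ batches ceases to be live.

After step 3 all ends in one cluster are connected in $F_j$. By step 4 the required connections exist. By step 5 an edge is added to at most $2048r$ sets.

*The number of kept chords.* A batch with $g$ chords has at most $2g$ terminals and uses at most $4rg$ cells. Hence at most $4rk/(1024r)=k/256$ cells ever cease to be live. At most $k/4$ chords have an end in such a cell.

Let $K$ be the graph formed by the kept chords on the cells that are still live at the end. All its edges were free. Let $K_j$ be its subgraph of chords from batches $1,\dots,j$. Then $K_{j-1}$ is contained in the graph $H$ of batch $j$. We show that $K$ has at most $4N$ edges.

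First, $K$ has no cycle with at most $2r$ edges. Otherwise let $j$ be the last batch that occurs on such a cycle. Consecutive chords of batch $j$ on the cycle are joined by paths in $K_{j-1}$ with fewer than $2r$ edges. The two ends of each such path lie in one cluster. So these chords form a closed trail on the clusters, contrary to step 4.

Next, root the forests of step 4. The *private cell* of an edge of $K$ is the cell of its end in the child cluster. Private cells of different edges of batch $j$ lie in different clusters. They therefore have distance more than $2r$ in $K_{j-1}$.

Let $C_j$ be the vertex set of the 3-core of $K_j$, that is, of its largest subgraph of minimum degree at least three. The sets $C_j$ grow with $j$. Consider an edge of batch $j$ with private cell $v$. There are three cases.

- *$v\in C_{j-1}$.* By the girth bound, the ball of radius $r$ around $v$ in $K_{j-1}$ contains at least $2^r\ge b$ cells. These balls are disjoint for the edges of one batch. So each batch has at most $N/b$ such edges, and there are at most $N$ in total.

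- *$v\in C_j\setminus C_{j-1}$.* The cell $v$ determines $j$, and it is private for at most one edge of batch $j$. So there are at most $N$ such edges.

- *$v\notin C_j$.* These edges contain no subgraph of minimum degree three. Indeed, let $j$ be the last batch occurring in such a subgraph. All its vertices would lie in $C_j$, including the private cell of one of its edges from batch $j$. Deleting vertices of degree at most two, one at a time, shows that there are at most $2N$ such edges.

Altogether the round keeps at most $k/4+4N\le 3k/8+4\le k/2$ chords.

*The running time.* Step 2 needs one breadth-first search from all terminals at once, as in [Meh88]. Let $d(u)$ be the distance from $u$ to its nearest terminal. Each edge $uv$ of $H$ with $d(u)+1+d(v)\le2r$ gives a link between the nearest terminals of $u$ and $v$. Every edge on a path of at most $2r$ edges between two terminals satisfies this inequality, so these links already span the clusters. A batch thus costs $O(k)$, plus the time to list its paths and pieces. Summing over the rounds gives the bound. ∎

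## 3 A Rounding Scheme when the Flow is Known

Let $f\ge0$ be a circulation of range at most $L$ in a graph with $m\ge2$ edges. We look for a short circulation that approximates $f$ on every edge. Put $Q=2^{\lfloor p/3\rfloor}$ and assume $Q\ge m^2/\varepsilon$. We delete the edges with $f(e)=0$ and treat each component separately.

The *level* of an edge $e$ is the integer $\ell$ with $Q^\ell\le f(e)<Q^{\ell+1}$. At most $\min(5L+2,m)$ levels occur. Let $\hat f(e)$ be $f(e)$ rounded down to a multiple of $Q^{\ell-1}$, so that $Q^\ell\le\hat f(e)\le f(e)$. The scheme reads only these leading bits of $f$.

Ignoring directions, let $T$ be a maximum spanning tree for $\hat f$. Let $B_\ell$ be the set of chords of level $\ell$. Apply Lemma 1 to the non-empty sets $B_\ell$ in order of decreasing level. Call the resulting sets $F_\ell$, with $F_\ell=\emptyset$ if $B_\ell=\emptyset$.

The set $F_\ell$ may contain chords of level $\ell+1$, which are too small to absorb flow of level $\ell$. We therefore pass to
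$$F'_\ell=(F_\ell\setminus B_{\ell+1})\cup F_{\ell+1}.$$
This set still connects the ends of every chord in $B_\ell$, because each removed chord can be replaced by a path in $F_{\ell+1}$. It contains only tree edges and chords of level at least $\ell+2$. The number of sets containing an edge at most doubles.

Choose a spanning forest of $F'_\ell$. For each $e\in B_\ell$, send $\hat f(e)$ units along $e$ and back through the forest, counting flow against the direction of an edge as negative. Let $g_\ell$ be the resulting circulation, and let $g=\sum_\ell g_\ell$.

Every value of $g_\ell$ is a multiple of $Q^{\ell-1}$ and is less than $mQ^{\ell+1}$ in absolute value. Since $mQ^2\le Q^3\le2^p$, it is a single float. It is computed without rounding error by summing from the leaves of the forest. So the length of $g(e)$ is at most one plus the number of sets $F'_\ell$ that contain $e$.

We now bound the error. A chord $e$ of level $\ell$ receives $\hat f(e)$ from its own cycle. Every other cycle through $e$ belongs to a chord of level at most $\ell-2$ and carries less than $Q^{\ell-1}$. Hence
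$$|g(e)-f(e)|\le mQ^{\ell-1}\le m\hat f(e)/Q .$$

For a tree edge $e$, consider the cut between the two components of $T-e$. Every chord $e'$ across it has $\hat f(e')\le\hat f(e)$, since $T$ is a maximum spanning tree. As $g-f$ is a circulation,
$$|g(e)-f(e)|\le\sum_{e'}|g(e')-f(e')|\le m^2\hat f(e)/Q\le\varepsilon f(e).$$

We have proved the following.

**Theorem 1** *Let $f\ge0$ be a circulation of range at most $L$ on $m\ge2$ edges. Let $0<\varepsilon<1$ and $p\ge3\lceil\log(m^2/\varepsilon)\rceil$. Then there is a circulation $g$ with $|g(e)-f(e)|\le\varepsilon f(e)$ for all $e$, whose values have length $O(\log m\cdot\log\min(L,m))$. It can be computed from the exponents and leading $p$ bits of $f$ with $O(m\min(L,m)+m\log^2m)$ operations on floats and indices.*

Now consider a network whose capacities are floats of range at most $L$. They are all multiples of one power of two, $u$, which exceeds $2^{-p}$ times the least positive capacity. By integrality there is a maximum flow $f$ whose values are multiples of $u$. If the edges have costs, $f$ can also be taken to have minimum cost [AMO93]. Its values have length at most $L+1$.

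Close $f$ to a circulation by an edge from $t$ to $s$. For $p\ge\log m$ this circulation has range at most $L+2$. Apply Theorem 1 to $(1-\varepsilon/2)f$ with accuracy $\varepsilon/2$. For $m\ge4$ its condition on $p$ follows from $p\ge12\log(m/\varepsilon)$. We obtain a flow $g$ with
$$(1-\varepsilon)f\le g\le f .$$

Put $c'(e)=g(e)$ if $f(e)=c(e)$, and $c'(e)=c(e)$ otherwise. Then $(1-\varepsilon)c\le c'\le c$. The flow $g$ under $c'$ has the same empty edges and the same saturated edges as $f$ under $c$. So the two residual graphs agree, and $g$ is optimal for $c'$.

**Theorem 2** *Let $m\ge4$, $0<\varepsilon\le1/2$ and $p\ge12\log(m/\varepsilon)$. Every network with $m$ edges and float capacities of range at most $L$ has an $\varepsilon$-stable flow whose values have length*
$$O\big(\min\{L,\ \log m\cdot\log\min(L,m)\}\big).$$
*Given real edge costs, the flow can be chosen to have minimum cost among the maximum flows for the perturbed capacities.*

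## 4 A Lower Bound

Let $p\ge4$ and $c_j=2^{-4pj}$. Call a float *$j$-critical* if it is not an integer multiple of $4c_j$ and its absolute value exceeds $2^{-2p-3}c_j$.

**Lemma 2** *A float is $j$-critical for at most one $j$.*

**Proof:** If $a2^x$ is not a multiple of $4c_j$, then $2^x\le2c_j$. So the absolute value of a $j$-critical float lies strictly between $2^{-2p-3}c_j$ and $2^{p+1}c_j$. For $p\ge4$ these intervals are disjoint. ∎

**Lemma 3** *A signed sum of at most $2^{2p}$ floats, none of them $j$-critical, is within $c_j/8$ of a multiple of $4c_j$.*

**Proof:** The summands that are not multiples of $4c_j$ have total absolute value at most $2^{2p}2^{-2p-3}c_j$. ∎

We build a network in which any stable flow needs many $j$-critical floats for every $j$. Fix integers $h,r\ge1$, and put $D=4\cdot16^r$ and $N=8D2^h$.

Take two paths $a_0,\dots,a_N$ and $b_0,\dots,b_N$. Neighbours on a path are joined in both directions by edges of capacity one. Let $s=a_0$ and $t=b_0$. We add $hD$ batches of chords, all directed from the first path to the second. The chords of batch $j$ have capacity $c_j$, and their ends are the *terminals* of the batch. No vertex will be an end of two chords. Let $H_j$ consist of the two paths and the chords of batches $1,\dots,j-1$. Distances in $H_j$ count edges and ignore directions.

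The batches come in phases $i=1,\dots,h$. In phase $i$ let $\sigma=2^{h-i}$ and $R=r\sigma$. The phase has $D$ batches of $2^i$ chords each. We choose their terminals among the vertices whose index is an odd multiple of $\sigma$, subject to the following condition.

$(*)$ The terminals of batch $j$ have distance more than $2R$ in $H_j$ from each other and from $s$ and $t$.

This can be done greedily. Call a vertex a *grid point* if its index is a multiple of $\sigma$. All chord ends chosen so far are grid points. A simple path between grid points therefore consists of segments of $\sigma$ edges, with at most one chord before each segment and after the last. Hence at most
$$2\sum_{l=0}^{2r}4^l<D$$
grid points lie within distance $2R$ of a given grid point.

Each of the two paths has $4D2^i$ candidates, none of which was used in an earlier phase. When we choose a terminal, fewer than $D2^i$ of the candidates on its path have been used in this phase. Condition $(*)$ excludes fewer than $(2\cdot2^i+1)D\le3D2^i$ more. So a candidate remains.

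The network has $m_0\le4N+2D2^h\le5N$ edges, and its capacities have range at most $4hD$.

**Lemma 4** *Let $p\ge\log m_0$, and let $g$ be a maximum flow of this network for capacities $c'$ with $c/2\le c'\le2c$. Then the lengths of the values of $g$ sum to at least $hrN/4$.*

**Proof:** The chords form a cut of capacity at most $2m_0c_1<1/2$. Every other cut contains a path edge. So $g$ saturates all chords, and a chord of batch $j$ carries between $c_j/2$ and $2c_j$.

Write each value of $g$ as a shortest sum of floats, which we call its *terms*. We may assume that there are at most $m_0^2\le2^{2p}$ terms in total, since $m_0^2\ge hrN/4$.

Fix a batch $j$, and *mark* the edges of $H_j$ that have a $j$-critical term. Let $z$ be a terminal of the batch. Let $C$ be the set of vertices connected to $z$ by marked edges, ignoring directions. We claim that $C$ contains a vertex at distance at least $R$ from $z$.

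Suppose not. By $(*)$, the set $C$ contains neither $s$, nor $t$, nor a second terminal of batch $j$. So the net flow out of $C$ is zero. Three kinds of edges cross its boundary.

- Edges of $H_j$. They are unmarked. By Lemma 3 their net flow is within $c_j/8$ of a multiple of $4c_j$.
- Chords of later batches. Together they carry at most $2m_0c_{j+1}\le c_j/8$.
- The chord at $z$.

Thus the flow on the chord at $z$ is within $c_j/4$ of a multiple of $4c_j$. This is impossible for a number between $c_j/2$ and $2c_j$, and the claim follows.

Follow marked edges from $z$ until distance $R$ is first reached. This gives at least $R$ marked edges inside the ball of radius $R$ around $z$. By $(*)$ the balls of different terminals are disjoint. A batch $j$ of phase $i$ therefore has at least $2\cdot2^iR=2r2^h$ terms that are $j$-critical. By Lemma 2 no term is counted for two batches. The total is at least $hD\cdot2r2^h=hrN/4$. ∎

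The average length is thus at least $hr/20$. It remains to choose $h$ and $r$ for a given large $m$ and a given $L$.

If $L\ge\log^2m$, let $L'=\min(L,m)$ and take
$$h=\lfloor(\log m)/4\rfloor,\qquad r=\lfloor(\log L')/16\rfloor .$$
Then $5N\le160\sqrt m\le m$. The range is at most $16h16^r\le4L'^{3/4}\le L$.

For arbitrary $L$ take $r=1$ and $h=\lfloor\min(L,\log m)/256\rfloor$. Then $5N\le m$, and the range is at most $256h\le L$. If $h=0$, a single edge serves as the network.

**Theorem 3** *Let $m$ be sufficiently large and $p\ge\log m$. For every $L$ there is a network with at most $m$ edges, whose capacities are powers of two and have range at most $L$, with the following property. Every flow that is maximum for some capacities between $c/2$ and $2c$ has average length $\Omega(\min(L,\log m))$. If $L\ge\log^2m$, it has average length $\Omega(\log m\cdot\log\min(L,m))$.*

The same arguments settle the ordered form of the cycle basis problem. Order the edges of a connected undirected graph. An *ordered cycle basis* contains, for every edge $e$ whose ends are connected by earlier edges, one cycle made of $e$ and earlier edges.

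**Corollary 1** *Every connected graph with $m\ge2$ edges has, for every order, an ordered cycle basis in which each edge lies on $O(\log^2m)$ cycles. For some graphs and orders, every ordered cycle basis has an edge on $\Omega(\log^2m)$ cycles.*

**Proof:** Let $T$ be the spanning tree chosen greedily in the given order. Apply Lemma 1 with one chord per batch, and close the $j$-th chord by a simple path in $F_j$. Tree edges later than this chord are bridges in the union of $T$ and the first $j$ chords, so the cycle avoids them.

For the lower bound take the network above with $L=m$. Forget directions, merge opposite edges, and add the edge $st$. Order the chords last, batch by batch. By $(*)$, the cycle of a chord has at least $R$ edges in the ball around each of its two ends. The cycles thus have at least $hrN/4$ edges in total, while the graph has at most $5N$. ∎

## 5 Shortest Paths and Potentials

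Potentials are cheaper than flows by one logarithm.

**Lemma 5** *Let $\pi$ be a real function on $n$ vertices, $0<\varepsilon<1$ and $p\ge\log(4n/\varepsilon)$. There is a function $\pi'$ whose values have length at most $\log n$, such that for all $u$ and $v$*
$$\pi'(v)-\pi'(u)=(1+\theta_{uv})(\pi(v)-\pi(u))\quad\text{with }|\theta_{uv}|\le\varepsilon .$$

**Proof:** Identify vertices with equal values and sort the rest. It suffices to preserve each gap between consecutive values up to relative error $\varepsilon$. We show by induction on $n$ that this is possible with one value of $\pi'$ equal to zero. For $n=1$ take that value.

For $n>1$, split the sequence at a largest gap $d$ and treat both parts by induction. In a part with $n'$ elements all new values have absolute value at most $2(n'-1)d$. So shifting the smaller part by some $\tau$ with $|\tau|\le2nd$ makes the gap between the parts exactly $d$.

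Shift it instead by $\tau$ truncated to a float. The error is at most $2^{1-p}\cdot2nd\le\varepsilon d$, and no other gap changes. Values in the smaller part now have length at most $\log(n/2)+1$. The larger part keeps its zero. ∎

Let $w$ be edge costs, and put $w'(u,v)=(1+\theta_{uv})w(u,v)$. Every reduced cost $w'(u,v)+\pi'(u)-\pi'(v)$ has the same sign as $w(u,v)+\pi(u)-\pi(v)$. So whatever optimality $\pi$ certifies for $w$, the function $\pi'$ certifies for $w'$. In particular, once costs are perturbed too, the minimum cost flow of Theorem 2 has an exact dual certificate whose values have length at most $\log n$.

**Theorem 4** *Let $G$ have $n$ vertices, all reachable from $s$, and real costs $w$ with no negative cycle. Let $0<\varepsilon<1$ and $p\ge\log(4n/\varepsilon)$. Then there are costs $w'$ with $|w'-w|\le\varepsilon|w|$ for which all distances from $s$ have length at most $2\log n$.*

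*Conversely, let $n\ge16$ be a power of two and $p\ge\log n$. There is a path with $n$ vertices and positive float costs $w$ such that, for all $w'$ between $w/2$ and $2w$, the distances from its first vertex have average length at least $(\log n)/2$.*

**Proof:** For the first part, apply Lemma 5 to the distances $\pi$. All reduced costs stay non-negative, and those on a shortest path tree stay zero. So the distances for $w'$ are $\pi'(v)-\pi'(s)$.

For the second part, take a path $v_0,\dots,v_{n-1}$. Give $(v_{i-1},v_i)$ cost $c_j$ if $i$ is an odd multiple of $n/2^j$. We may assume that the distances have at most $n^2$ terms in total.

Fix $j$ with $1\le j\le\log n$. Each edge of cost $c_j$ has a block of $n/2^j$ vertices on either side, and these blocks partition the path. Edges inside a block have cost at most $c_{j+1}$. For $u$ in the left block and $v$ in the right block, the two distances therefore differ by an amount between $c_j/2$ and $3c_j$. By Lemma 3 one of them has a $j$-critical term. Hence all vertices of one of the two blocks have such a term. This gives $n/2$ terms for each $j$, and Lemma 2 lets us add these counts. ∎
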